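# DCM Bandits without Repeated Items: The Optimal Regret of Efficient Multiplayer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiplayer Dependent Click Model (DCM) bandits of Wang, Shih and Chang, each player supplies one component of every item in a ranked list and may supply the same component many times. We ask what happens when a player, like a single agent, may not repeat an item. For two players, the best regret attainable in polynomial time is $T/\log^2T$, up to powers of $\log\log T$. The upper bound needs no communication and holds under both action and reward asymmetry. The lower bound assumes the randomized Exponential Time Hypothesis (ETH). For three or more players, efficient learning has linear regret unless NP = RP. Our main tool is an approximation scheme for the best ranking, whose running time $2^{\tilde O(1/\sqrt\varepsilon)}\,\mathrm{poly}(L)$ is optimal up to logarithms in the exponent. On bipartite graphs, it also improves the approximation ratio for maximum priority matching from $1/\ln4$ to $1-\varepsilon$.

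**Index Terms:** cascading bandits, dependent click model, multiplayer learning, information asymmetry, matchings, approximation schemes

## I. Introduction

In cascading bandits [2] and DCM bandits [3], an agent shows $K$ distinct items to a user who scans them in order. Finding the best list for known parameters is a matter of sorting, so the difficulty is statistical. Wang, Shih and Chang [1] extend the DCM to $M$ players, each of whom controls one coordinate of every displayed item. They require the joint items to be distinct, but a player's own items may repeat. For instance, their example displays $((1,1),(1,2))$. The best list is then still found by sorting.

Suppose now that the joint items are product bundles, and that no product may appear twice on a page. Each player must then submit a ranking in the single-agent sense, and the joint list is a matching. *How much regret must efficient players suffer under this rule?* For one player nothing changes. For two players in the single-click cascade model, the best list is a maximum-weight matching. We show that two players and slot-dependent termination together produce a new rate.

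**Our Contribution.** We determine the regret of polynomial-time learning with repetition-free lists.

- **Two players, planning.** `LayeredMatch` finds an $\varepsilon$-optimal ranking in time $\exp(O(\varepsilon^{-1/2}\log^4(1/\varepsilon)))\,\mathrm{poly}(L)$, for every list length. It also gives a $(1-\varepsilon)$-approximation for the maximum priority matching problem of Hassin and Rubinstein [4] on bipartite graphs. The best ratio we know of was $1/\ln4$ [5].
- **Two players, learning.** `mCommit-Respond` runs in polynomial time and has regret $O(T(\log\log T)^8/\log^2T)$, plus a term polynomial in $L$ and $\log T$. It applies to all three information structures of [1].
- **Two players, lower bound.** Under randomized ETH, neither the exponent $2$ of $\log T$ nor the exponent $1/2$ of $1/\varepsilon$ can be improved. This holds with termination probabilities confined to any fixed interval.
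- **Three or more players.** Every efficient protocol has linear regret unless NP = RP.

Sections II and III give the model and the results. Sections IV and V discuss them and the earlier work. Proofs are in the appendix.

## II. Problem Statements

### A. Multiplayer DCM Bandits

Each of $M$ players has $L$ local items. A joint item $\mathbf e\in[L]^M$ has an unknown attraction probability $w(\mathbf e)$, and slot $k\in[K]$ has an unknown termination probability $v_k$. In round $t$ each player fills the $K$ slots with local items, which produces a ranking $A_t=(\mathbf e_1,\dots,\mathbf e_K)$.

A user who reaches slot $k$ clicks with probability $w(\mathbf e_k)$, and after a click leaves satisfied with probability $v_k$. Otherwise the user moves on. The expected reward is

$$f(A)=1-\prod_{k=1}^K\bigl(1-v_kw(\mathbf e_k)\bigr).$$

As in the simulator of [1], the feedback is the position $C_t\in[K]\cup\{\infty\}$ of the terminating click. There are three information structures.

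**Problem A.** The feedback is common, and the other players' actions are hidden.

**Problem B.** Each player gets an independent copy of the feedback, and actions are visible.

**Problem C.** The feedback is independent, and actions are hidden.

### B. Repetition-Free Rankings

**Definition 1.** Let $K\le L$. A ranking is *repetition-free* if the $K$ local items of each player are distinct.

From now on all rankings are repetition-free. We write $f^\star$ for the largest reward of such a ranking and $R_T=Tf^\star-\mathbb E\sum_{t\le T}f(A_t)$.

**Example 2.** Take $M=L=K=2$, with $w(1,1)=0.9$, $w(2,2)=0$ and $w(1,2)=w(2,1)=0.6$. If $v_1=0.5$, the ranking $((1,1),(2,2))$ earns $0.45$. The ranking $((1,2),(2,1))$ earns $0.342$ when $v_2=0.1$ and $0.468$ when $v_2=0.4$. So, unlike in [1] and [3], the best ranking depends on the values of the $v_k$ and not only on their order.

### C. Efficient Protocols

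For fixed $M$, a protocol is *efficient* if, given the horizon $T$, it runs in total time $\mathrm{poly}(L,T)$. It may randomize. *Randomized ETH* states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

## III. Main Results

### A. Two Players: Planning

We begin with known parameters.

**Theorem 3.** Let $M=2$ and $\varepsilon\in(0,1/4]$, and let $(v,w)$ be a rational input of size $I$. There is a randomized algorithm with running time

$$\exp\!\bigl(O(\varepsilon^{-1/2}\log^4(1/\varepsilon))\bigr)\,\mathrm{poly}(I)$$

that returns, with probability at least $1/2$, a ranking with $f(A)\ge f^\star-\varepsilon$. With the same time and success probability, one can maximize $\sum_kv_kw(\mathbf e_k)$ within a factor $1-\varepsilon$. The guarantee for $f$ is also attainable in time $2^{O(K)}\,\mathrm{poly}(I,1/\varepsilon)$.

Maximizing $\sum_kv_kw(\mathbf e_k)$ with $K=L$ is the bipartite maximum priority matching problem.

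The algorithm first merges slots with similar termination probabilities into groups. Ignoring the order inside a group of relative width $\gamma$ costs only $O(\gamma^2)$, because the loss is a difference in $v$ times a difference in $w$. Hence $O(1/\sqrt\varepsilon)$ groups suffice in each dyadic range of the sorted slots. This leads to the following problem.

**Definition 4.** A *layered instance of width $g$* is a bipartite multigraph with $L$ vertices on each side, whose edges are partitioned into groups. Group $j$ has an integer capacity $n_j\ge1$ and a *scale* $\rho_j\in\{1,2,4,\dots\}$, which its edges inherit. For every $\rho$:

1. at most $g$ groups have scale $\rho$;
2. their capacities sum to at most $\rho$;
3. their edges have values $c_e\in[0,1/\rho]$.

A matching is *feasible* if it has at most $n_j$ edges in each group $j$. The largest value of a feasible matching is $\mathrm{OPT}$.

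Determinants can enforce the capacities exactly (Lemma 11), but at a cost exponential in the total number of groups, which grows with $K$. Rounding a fractional matching handles only the large groups. We combine the two methods, which requires a rounding that responds mildly to changes in its input.

A *fractional matching* is a vector $z\ge0$ on the edges with load at most $1$ at every vertex. We write $z(S)$ for its mass on an edge set $S$, and $z(j)$ for its mass on group $j$.

**Lemma 5 (Stable rounding).** Let $\delta\le1/16$ be a power of two, $d=\delta^{-3}=2^r$ and $Q=4d^2(2/\delta^2)^r$. There is a randomized procedure, polynomial in the input size and $1/\delta$, that turns a fractional matching $y$ of a bipartite multigraph into a matching $Z$ with the following property. For every fractional matching $z$, there is a random matching $X$ in the support of $z$, jointly distributed with $Z$, such that

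- (a) $\Pr(e\in X)\ge(1-4\delta)z_e$ for every edge $e$;
- (b) $\mathbb E\,(|X\cap S|-z(S))^+\le4\sqrt{z(S)}/\delta$ for every edge set $S$;
- (c) $\mathbb E\,|X\triangle Z|\le Q\|z-y\|_1$.

Taking $z=y$ shows that $Z$ itself satisfies (a) and (b).

Let $g$ be a power of two, and set

$$h_0=g\delta^{-4},\qquad h_1=\delta^{-3}h_0,\qquad h_2=h_1/\delta,\qquad h_3=Qh_2/\delta .$$

Edges and groups are called *head*, *middle*, *band* or *tail* when their scale lies in $[1,h_0)$, $[h_0,h_1)$, $[h_1,h_2)$ or $[h_2,\infty)$, respectively. Let $\mathcal P$ be the set of fractional matchings on the non-head edges. Let $\ell(z)$ be the vector of vertex loads due to band edges, and define

$$F(z)=c\cdot z-\frac{\delta}{h_2}\|\ell(z)\|_2^2 .$$

A *guess* $b$ sets $b_j=n_j$ on band and tail groups. On middle groups it takes nonnegative multiples of $1/h_1$ with sum at most $2h_1$. Let $y^b$ maximize $F$ over $\{z\in\mathcal P:z(j)\le b_j\text{ for all }j\}$, and let $\bar y^b$ be $1-\delta$ times the tail part of $y^b$.

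**Lemma 6 (Few candidate tails).** Let $H$ be the set of head edges of an optimal feasible matching. For some guess $b$ there is a $z\in\mathcal P$ that respects the capacities, avoids the vertices of $H$, and satisfies

$$\|z-\bar y^b\|_1\le2h_2,\qquad c(H)+c\cdot z\ge(1-2\delta)\,\mathrm{OPT}-21\delta .$$

There can be $L^{\Theta(h_0)}$ possible heads, which is too many to try. Lemma 6 says that the effect of the head on the tail is summarized by one number per middle group. The procedure is given in Algorithm 1.

> **Algorithm 1: `LayeredMatch`**
>
> 1. For every guess $b$:
>    - (i) compute $\bar y^b$ and round it to $Z$ by Lemma 5;
>    - (ii) delete the edges of $Z$ in excess of each capacity, obtaining $Z^-$;
>    - (iii) form the subgraph consisting of $Z^-$ and all edges of scale below $h_3$;
>    - (iv) find its best feasible matching by Lemma 11, with values rounded down to multiples of $\delta/L$.
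> 2. Return the best feasible matching found.

### B. Two Players: Learning

In Problem C the players hold different estimates. If both ran the planner, they could obtain unrelated matchings whose coordinates combine badly. We therefore let only player 1 plan. Once player 1's list is fixed, player 2 faces an ordinary assignment problem, which it can learn without seeing that list.

Put $\eta=\varepsilon/K$, $n_0=\lceil2\eta^{-2}\log(LT)\rceil$ and $n=\lceil n_0/\varepsilon\rceil$. A *test* plays one ranking $n$ times. It *passes* if fewer than $n_0$ of these rounds have $C_t=\infty$. If it does not pass, every slot was reached at least $n_0$ times. We then estimate $v_kw(\mathbf e_k)$ by the frequency of $C_t=k$ among the first $n_0$ rounds with $C_t\ge k$. Let $W_a=(a+1,\dots,a+K)$ modulo $L$.

> **Algorithm 2: `mCommit-Respond`**
>
> 1. **Exploration.** Test all $L^2$ rankings $(W_a,W_{a'})$. Each joint item occupies each slot in exactly one of them.
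> 2. **Commitment.** Player 1 evaluates these tests with its own feedback.
>    - If a test passes, that ranking is the target.
>    - Otherwise let $\hat p(\mathbf e,k)$ be the estimates, with largest entry at $(\mathbf e^\circ,k^\circ)$. Set $\hat w(\mathbf e)=\hat p(\mathbf e,k^\circ)$ and $\hat v_k=\hat p(\mathbf e^\circ,k)/\hat p(\mathbf e^\circ,k^\circ)$, where $0/0=0$. The target is the best of $\lceil\log_2T\rceil$ runs of Theorem 3 on $(\hat v,\hat w)$.
>
>    From now on, player 1 plays its own coordinates of the target.
> 3. **Response.** Player 2 tests its $L$ windows $W_{a'}$ with its own feedback, and keeps one that passes. If none passes, it has an estimate for each of its items in each slot. It then keeps the list of highest estimated reward, found by solving an assignment problem.

**Theorem 7.** For $M=2$, in each of Problems A, B and C, `mCommit-Respond` satisfies

$$R_T=O\bigl(\varepsilon T+L^2K^2\varepsilon^{-3}\log(LT)\bigr).$$

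With $\varepsilon=\min\{1/4,(\log\log T)^8/\log^2T\}$ it is efficient, and

$$R_T=O\!\left(\frac{T(\log\log T)^8}{\log^2T}+L^2K^2\log^7(LT)\right).$$

The protocol uses no shared randomness, no gap assumption and no knowledge of the termination probabilities.

### C. Two Players: Lower Bound

Fix any interval $V\subseteq(0,1]$ of positive length, such as the ranges $[0.15,0.25]$ and $[0.85,0.95]$ simulated in [1].

**Lemma 8.** There is a constant $c_V>0$ with the following property. Given a loopless multigraph with $m$ edges and a rational $\zeta\in(0,1]$, one can build in polynomial time a two-player instance with $K=L\le4m$ and all $v_k\in V$. Any ranking with

$$f^\star-f(A)<c_V\zeta^2/m^2$$

yields, in polynomial time, a cut that is less than $\zeta m$ edges short of the maximum.

Each vertex of the graph becomes an even cycle, whose two perfect matchings encode its side. Each edge becomes two slots whose termination probabilities differ by $\Theta(1/m)$. The reward sees the cut through the same second-order term that the planner neglects, which is why the exponents match.

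**Theorem 9.** Assume randomized ETH. There is a constant $C$ such that the following hold for $M=2$.

1. For every efficient protocol there are infinitely many $T$, each with an instance having $K=L\le\log T\,(\log\log T)^C$ and all $v_k\in V$, on which
$$R_T\ge\frac{T}{\log^2T\,(\log\log T)^C}.$$
2. Neither guarantee of Theorem 3 is attainable in time $\exp(\varepsilon^{-1/2}/\log^C(1/\varepsilon))\,\mathrm{poly}(I)$.

Assuming only NP $\ne$ RP, no efficient protocol has $R_T=O(L^aT^{1-c})$ for constants $a,c>0$.

By Theorems 7 and 9, the optimal worst-case regret of efficient protocols over instances with $L\le T^{1/5}$ is $T/(\log T)^{2+o(1)}$.

### D. Three or More Players

**Theorem 10.** Let $M\ge3$ and assume NP $\ne$ RP. There is a $c>0$ such that, for every efficient protocol and every integer $a\ge1$, infinitely many $L$ admit an instance with $R_T\ge cT$ at $T=L^a$. One may take $v_k=1$ for all $k$.

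This follows directly from the known hardness of three-dimensional matching, and we include it to complete the picture. Theorems 9 and 10 hold even for a centralized learner that sees every click and is told $(v,w)$.

## IV. Discussion

*The obstruction is computational.* With the $2^{O(K)}$-time planner and a tuned $\varepsilon$, Theorem 7 gives regret $O(\sqrt{LK}\,T^{3/4}\log^{1/4}(LT))$. This is $\tilde O(T^{3/4})$ on the instances of Theorem 9. The same planner is efficient for $K=O(\log T)$, so the list length in Theorem 9 is also optimal up to powers of $\log\log T$.

*Both ingredients of [1] are needed.* With one player, planning is sorting. With two players and equal $v_k$, it is maximum-weight matching with $K$ edges. Hardness arises when a second player meets unequal termination probabilities, however narrow their range.

**Computational cost.** The constants in `LayeredMatch` are large. The algorithm serves to identify the rate, and we report no experiments.

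## V. Related Work

**Click-model and multiplayer bandits.** The joint-item model, Problems A–C and sliding-window exploration come from [1], building on [2], [3]. Combinatorial cascading bandits [6], [7] allow constrained lists but assume an offline oracle. Their exact-oracle guarantees therefore do not give efficient algorithms here. Leader–follower learning for cooperative agents is studied in [8], where the follower observes the leader's action.

**Matchings with ordered weights.** Hassin and Rubinstein [4] introduced maximum priority matching, for which their robust matchings give ratio $1/\sqrt2$. Matuschke, Skutella and Soto [5] improved this to $1/\ln4$. Both results cover general graphs, while our scheme is for bipartite graphs.

NP-hardness is known for finding the most robust matching [9] and for the fair ordered assignment problem [10], whose weights favor the lightest edges. Weights that are constant on an interval of ranks are treated in [11], [12], and [11] uses them to approximate more general weights. We know of no earlier scheme for priority matching with running time $h(\varepsilon)\,\mathrm{poly}(I)$, and of no lower bound on such an $h$.

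**Techniques.** Grouping ordered weights geometrically is standard [13], as is the determinant method [14]. Lemma 5 adapts the cutting of alternating paths from multi-budgeted matching [15] and the repeated halving of distributed rounding [16]. Regularizing a matching relaxation to make it stable appears in [17]. The main new steps are Lemma 6, its combination with Lemma 5, and the reduction of Lemma 8.

## VI. Conclusion

Forbidding repeated local items changes multiplayer DCM bandits from a sorting problem into a matching problem. Under standard complexity assumptions, two efficient players can still learn without communicating, but their best regret is $T/(\log T)^{2+o(1)}$. Three efficient players cannot achieve sublinear regret at polynomial horizons.

**Open problems.** A power of $\log\log T$ separates Theorems 7 and 9, and we have not optimized the second term of Theorem 7. It is also open whether Theorem 3 extends to non-bipartite priority matching.

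## Appendix

### A. Important Lemmas

The two lemmas in this section are known.

**Lemma 11 (Determinant method, cf. [14]).** Consider a bipartite multigraph with integer values in $[0,W]$ and disjoint edge groups $j\in J$ with capacities $n_j$. Other edges are unconstrained. A best matching that respects the capacities can be found, with probability at least $3/4$, in time polynomial in the size of the graph, $W$ and $\prod_{j\in J}(n_j+1)$.

*Proof.* Make the two sides equal in size and join every left–right pair by an extra unconstrained edge of value $0$. Every matching now extends to a perfect one. Give edge $e$ the monomial $r_et^{c_e}$, multiplied by $u_j$ if $e$ is in group $j\in J$. Let entry $(a,a')$ of a matrix be the sum of the monomials of the edges joining $a$ to $a'$.

Modulo all $u_j^{n_j+1}$, the determinant has one distinct monomial for each feasible perfect matching. Its degree in $t$ is therefore the optimum. Substitute random elements of a large field for the $r_e$, which preserves this degree with high probability by the Schwartz–Zippel lemma. Compute the determinant without division [18] in the quotient ring. To recover a matching, delete original edges one at a time whenever this leaves the optimum unchanged. ∎

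**Lemma 12.**

(a) Under randomized ETH there are constants $\zeta,C_0>0$ for which the following is impossible in randomized time $2^{O(m/\log^{C_0}m)}$. Given a loopless multigraph with $m$ edges, find with probability at least $1/2$ a cut less than $\zeta m$ edges short of the maximum.

(b) For some $\zeta>0$, it is NP-hard to distinguish sets of triples in $[L]^3$ that contain a perfect matching from those in which every matching has at most $(1-\zeta)L$ triples.

Part (a) is the standard combination of sparsification [19], the PCP of size $n\,\mathrm{polylog}\,n$ [20] and the linear-size gap-preserving reductions to MAX-CUT [21]. Part (b) is from [22].

### B. Proof of Lemma 5

**The procedure.** Make $d$ copies of each edge $e$, and give each copy an independent uniform label in $[0,1]$. A copy is *sampled* if its label is below $(1-\delta)y_e$. It is *kept* if, in addition, both of its endpoints meet at most $d$ sampled copies. At each vertex, assign distinct *ports* in $\{0,\dots,d-1\}$ to the kept copies.

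Then perform $r$ rounds of the following steps.

1. Link two copies if they hold ports $2i$ and $2i+1$ at the same vertex. A copy has at most one link on each side, so the links form paths and even cycles.
2. Delete each copy independently with probability $\delta^2$.
3. Two-color each remaining component properly. Retain one of its two color classes, possibly empty, uniformly and independently.
4. Replace each port $i$ by $\lfloor i/2\rfloor$.

Ports at a vertex stay distinct. At the end they all equal $0$, so the survivors form a matching $Z$.

Given the past, a copy survives a round with probability $(1-\delta^2)/2$. If it is not deleted in step 2, its component has expected size at most

$$1+2\sum_{k\ge1}(1-\delta^2)^k\le2/\delta^2. \tag{1}$$

To obtain $X$, run the procedure on $z$ with the same labels. Copies kept in both runs receive the ports of the first run, and the other copies take free ports. Use the same deletion coins in both runs, and make the same choice in step 3 for each component that occurs in both.

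**Part (a).** Condition on a copy being sampled. The number of other sampled copies at one of its endpoints has mean at most $(1-\delta)d$ and variance at most $d$. By Chebyshev's inequality it reaches $d$ with probability at most $1/(\delta^2d)=\delta$. At most one copy of $e$ survives, and $r\delta^2\le\delta$. Hence

$$\Pr(e\in X)\ge d(1-\delta)z_e(1-2\delta)\Bigl(\frac{1-\delta^2}{2}\Bigr)^r\ge(1-4\delta)z_e .$$

**Part (b).** Let $N_i$ count the copies of edges of $S$ present after round $i$, so that $\mathbb EN_i\le2^{r-i}z(S)$. The number of sampled copies has mean and variance at most $d\,z(S)$. Thus $\mathbb E(N_0/d-z(S))^+\le\sqrt{z(S)/d}$.

We have $N_i\le N_{i-1}/2+\xi_i$, where $\xi_i$ is the deviation of $N_i$ from its conditional mean in step 3. Each component contributes to $\xi_i$ an independent centered term, of size at most half its number of copies from $S$. By (1),

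$$\mathbb E\xi_i^2\le\frac14\cdot\frac2{\delta^2}\,\mathbb EN_{i-1}\le\frac{2^{r-i}z(S)}{\delta^2}.$$

Since $N_r\le N_0/d+\sum_i2^{i-r}\xi_i$, we get

$$\mathbb E(N_r-z(S))^+\le\sqrt{z(S)}\Bigl(d^{-1/2}+\frac1\delta\sum_{k\ge0}2^{-k/2}\Bigr)\le\frac{4\sqrt{z(S)}}{\delta}.$$

**Part (c).** Let $D_i$ be the set of copies present in exactly one run after round $i$. In expectation, at most $d\|z-y\|_1$ copies are sampled in exactly one run. A copy sampled in both runs but kept in only one shares a vertex with such a copy, and that vertex meets at most $d$ commonly sampled copies. So $\mathbb E|D_0|\le(2d+1)d\|z-y\|_1$.

Consider a copy present in both runs before round $i$ and not deleted in step 2. If neither of its two components meets $D_{i-1}$, they coincide, and the copy has the same fate in both runs. So $D_i$ is covered by the components of the members of $D_{i-1}$, each taken in its own run. By (1), $\mathbb E|D_i|\le(2/\delta^2)\,\mathbb E|D_{i-1}|$. Finally, $|X\triangle Z|\le|D_r|$. ∎

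### C. Proof of Lemma 6

For a power of two $h$, the groups of scale below $h$ have total capacity below $h$, and all other edges have value at most $1/h$. In particular, the set $U$ of vertices of $H$ has $|U|\le2h_0$.

Let $\mathcal P_U\subseteq\mathcal P$ consist of the vectors that avoid $U$. Let $x$ maximize $F$ over $\mathcal P_U$ subject to the capacities. Every vector $z$ feasible for this program has $\|\ell(z)\|_2^2\le\|\ell(z)\|_1\le2h_2$. The non-head part of the optimal matching is feasible, so

$$c(H)+c\cdot x\ge\mathrm{OPT}-2\delta. \tag{2}$$

**Multipliers.** Let $\lambda_j\ge0$ be Lagrange multipliers for the capacities. Put $F_\lambda(z)=F(z)-\sum_j\lambda_jz(j)$ and $q=\nabla F_\lambda(x)$. Then $x$ maximizes $q\cdot z$ over $\mathcal P_U$, and $\lambda_jx(j)=\lambda_jn_j$. Also $q_e\le c_e-\lambda_j$ for $e$ in group $j$.

If $\lambda_j>0$, some edge $e$ of group $j$ has $x_e>0$. Lowering $x_e$ stays in $\mathcal P_U$, so $q_e\ge0$. Therefore $\lambda_j\le1/\rho_j$ for every $j$. Since $F_\lambda$ is quadratic,

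$$F_\lambda(z)=F_\lambda(x)+q\cdot(z-x)-\frac\delta{h_2}\|\ell(z)-\ell(x)\|_2^2. \tag{3}$$

**Releasing the head.** We claim that there is an $x^\circ\in\mathcal P$ such that

- (i) $q\cdot x^\circ\ge\max_{z\in\mathcal P}q\cdot z-2h_0/h_1$;
- (ii) on band and tail edges $x^\circ\le x$, with total difference at most $2h_0$;
- (iii) the middle mass of $x^\circ$ is at most $h_1+2h_0$.

The bipartite matching polytope is integral, so $x$ is an average of matchings $X$ that maximize $q$ over $\mathcal P_U$. It suffices to treat each such $X$ and average the results. Let $Y$ be a matching that maximizes $q$ over $\mathcal P$.

Each vertex of $U$ covered by $Y$ is an end of a path in $X\triangle Y$. Walk along the path from that vertex and mark the first non-middle edge, if there is one. At most $2h_0$ edges are marked, and each has $q_e\le1/h_1$. Remove them from $X$ and $Y$ to get $X'$ and $Y'$.

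Let $S$ be the union of the components of $X'\triangle Y'$ that meet $U$. It consists of at most $2h_0$ paths of middle edges. Both $X^\circ=X'\triangle S$ and $Y^\circ=Y'\triangle S$ are matchings. The matching $Y^\circ$ avoids $U$, so $q(Y^\circ)\le q(X)$. Hence

$$q(X^\circ)=q(X')+q(Y')-q(Y^\circ)\ge q(Y)-2h_0/h_1 .$$

The band and tail edges of $X^\circ$ are those of $X'$, and each path increases the number of middle edges by at most one. Averaging proves the claim.

**The guess.** On middle groups, let $b_j$ be $x^\circ(j)$ rounded up to a multiple of $1/h_1$. There are fewer than $h_1$ such groups, so these numbers sum to at most $h_1+2h_0+1\le2h_1$. Thus $b$ is a guess. Put $y=y^b$.

By (ii), $x^\circ$ is feasible for $b$, so $F(y)\ge F(x^\circ)$. The middle multipliers sum to at most $2g/h_0\le1$, and the others are each at most $1/h_1$. With (ii) and $\lambda_jx(j)=\lambda_jn_j$, this gives

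$$\sum_j\lambda_jy(j)\le\sum_j\lambda_jb_j\le\sum_j\lambda_jx^\circ(j)+\frac{1+2h_0}{h_1}.$$

So $F_\lambda(y)\ge F_\lambda(x^\circ)-(1+2h_0)/h_1$. By (ii), $\|\ell(x^\circ)-\ell(x)\|_2^2\le4h_0$. Expanding both sides by (3) and using (i),

$$\frac\delta{h_2}\|\ell(y)-\ell(x)\|_2^2\le\frac{2h_0}{h_1}+\frac{1+2h_0}{h_1}+\frac{4\delta h_0}{h_2}\le9\delta^3. \tag{4}$$

**Exchanging tails.** Let $(p,p')$ be $(x,y)$ or $(y,x)$. Combine the middle and band parts of $p$ with $1-\delta$ times the tail of $p'$. If $\mu_a$ is the middle load of $p$ at vertex $a$, the resulting load at $a$ is at most

$$\mu_a+\ell_a(p)+(1-\delta)\bigl(1-\ell_a(p')\bigr)=1+\mu_a+\bigl(\ell_a(p)-\ell_a(p')-\delta\bigr)+\delta\ell_a(p').$$

By (4) and the inequality $t-\delta\le t^2/(4\delta)$, the excesses over $1$ sum to at most

$$4h_1+\tfrac94\delta h_2+2\delta h_2\le9\delta h_2 .$$

The vector $p$ alone overloads no vertex. So removing tail mass at most $9\delta h_2$, of value at most $9\delta$, gives a vector in $\mathcal P$.

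For $(p,p')=(y,x)$, this vector is feasible for $b$ and agrees with $y$ outside the tail. The optimality of $y$ gives

$$c\cdot y_{\rm tail}\ge(1-\delta)\,c\cdot x_{\rm tail}-9\delta .$$

For $(p,p')=(x,y)$, also remove the tail mass at $U$, which is at most $2h_0\le\delta h_2$. Call the result $z$. It respects the capacities and avoids $U$, and $\|z-\bar y^b\|_1\le h_2+10\delta h_2\le2h_2$. Moreover,

$$c\cdot z\ge c\cdot(x-x_{\rm tail})+(1-\delta)\,c\cdot y_{\rm tail}-10\delta\ge(1-2\delta)\,c\cdot x-19\delta .$$

Together with (2), this proves the lemma. ∎

### D. Proof of Theorem 3

**Value of `LayeredMatch`.** Take $b$ and $z$ from Lemma 6. Let $X$ be the matching that Lemma 5 couples with the rounding $Z$ of $\bar y^b$. By Lemma 5(b) and the Cauchy–Schwarz inequality, trimming either $X$ or $Z$ to the capacities loses expected value at most

$$\sum_{j:\rho_j\ge h_0}\frac{4\sqrt{n_j}}{\delta\rho_j}\le\frac4\delta\sum_{\rho=h_0,2h_0,\dots}\sqrt{g/\rho}\le14\delta .$$

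Trim $X$, remove its edges of scale at least $h_3$ that are not in $Z^-$, and add $H$. The result is a feasible matching of the subgraph in step (iii).

Among the edges of scale at least $h_3$, those in $Z\setminus Z^-$ cost at most $14\delta$ in expectation. By Lemma 5(c), those in $X\setminus Z$ cost at most $2Qh_2/h_3=2\delta$. With Lemma 5(a), our matching has expected value at least $(1-6\delta)\mathrm{OPT}-51\delta$.

Its value never exceeds $\mathrm{OPT}$. By Markov's inequality, its deficit is at most $4(6\delta\,\mathrm{OPT}+51\delta)$ with probability at least $3/4$. Rounding the values loses at most $\delta$, and Lemma 11 succeeds with probability at least $3/4$. So with probability at least $1/2$, the output has value at least

$$(1-O(\delta))\,\mathrm{OPT}-O(\delta). \tag{5}$$

**Running time.** There are at most $(2h_1^2+1)^{g\log_2h_1}$ guesses. Each $y^b$ is found in polynomial time by convex quadratic programming [23]. Since $Z^-$ is feasible, Lemma 11 needs to enforce only the groups of scale below $h_3$. For these, $\prod_j(n_j+1)\le h_3^{\,g\log_2h_3}$. As $\log h_3=O(\log^2(g/\delta))$, the total time is

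$$\exp\bigl(O(g\log^4(g/\delta))\bigr)\,\mathrm{poly}(I). \tag{6}$$

**From rankings to layered instances.** Let $\phi(x)=-\log(1-x)$ for the DCM objective and $\phi(x)=x$ for the linear one. Put $\Phi(A)=\sum_k\phi(v_kw(\mathbf e_k))$, with maximum $\Phi^\star$. In the first case $f=1-e^{-\Phi}$.

Relabel the slots so that $v_1\ge\dots\ge v_K$. Exchanging two items shows that some optimal ranking has attractions $w_1\ge\dots\ge w_K$. Put $x_k=v_kw_k$.

Let $\gamma\in(\sqrt\varepsilon/2,\sqrt\varepsilon]$ be a power of two. For $\rho=1,2,4,\dots$, the slots $\rho\le k<2\rho$ have scale $\rho$. Cut them into runs of length $\max\{1,\gamma\rho\}$, the last possibly shorter. If $v_\rho>0$, cut again wherever $\lceil v_k/(\gamma v_\rho)\rceil$ changes. This gives at most $g=2/\gamma$ groups $G_j$ per scale, with capacities $n_j=|G_j|$.

For a parameter $\Lambda>0$, each joint item $\mathbf e$ gives one edge in each group, of value

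$$c_{\mathbf e,j}=\min\Bigl\{\frac1{\rho_j},\ \frac1{\Lambda n_j}\sum_{k\in G_j}\phi\bigl(v_kw(\mathbf e)\bigr)\Bigr\}.$$

A feasible matching $X$ yields a ranking with $\Phi\ge\Lambda c(X)$. To see this, place its edges of group $j$ in distinct slots of $G_j$ and take the best cyclic shift, which is at least as good as the average. Fill the empty slots with unused local items.

For the converse we distinguish two cases. For the DCM objective we take $\Lambda=2\log(1/\varepsilon)$, and we may assume that $\varepsilon$ is so small that $\gamma\Lambda\le1$.

*Case 1: $\phi(x_\rho)\le\Lambda/\rho$ for every scale $\rho\le K$.* Then the cap $1/\rho_j$ does not lower any edge of the optimal ranking. Write $\theta_{kk'}=\phi(v_kw_{k'})$. Averaging over a group $G$ of size $n$ and scale $\rho$ loses

$$\sum_{k\in G}\theta_{kk}-\frac1n\sum_{k,k'\in G}\theta_{kk'}=\frac1{2n}\sum_{k,k'\in G}\bigl(\theta_{kk}+\theta_{k'k'}-\theta_{kk'}-\theta_{k'k}\bigr).$$

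This vanishes if $n=1$. If $n\ge2$, then $\gamma\rho\ge2$. For the DCM objective this gives $x_\rho\le\gamma\Lambda/2\le1/2$, so $\partial_v\partial_w\phi(vw)=(1-vw)^{-2}\le4$ throughout the group. For the linear objective this derivative is $1$.

Let $\Delta_G$ be the range of the $w_k$ over $G$. The loss is at most $2n\cdot\gamma v_\rho\cdot\Delta_G\le2\gamma^2\rho v_\rho\Delta_G$. The ranges at scale $\rho$ sum to at most $w_\rho$. So a scale $\rho\ge2$ loses at most $2\gamma^2\rho x_\rho\le4\gamma^2\sum_{\rho/2\le k<\rho}x_k$. Summing over scales gives $\Lambda\,\mathrm{OPT}\ge(1-4\varepsilon)\Phi^\star$.

*Case 2: $\phi(x_\rho)>\Lambda/\rho$ for some scale $\rho\le K$.* If $\rho=1$, some edge has value $1$. Otherwise the $\rho/2$ edges of the optimal ranking at scale $\rho/2$ each have value at least $1/\rho$. In both situations $\mathrm{OPT}\ge1/2$.

**Conclusion.** For the DCM objective take $\delta=\Theta(\varepsilon/\Lambda)$. By (5) and the two cases,

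$$\Phi(A)\ge(1-O(\varepsilon))\min\{\Phi^\star,\log(1/\varepsilon)\}-O(\varepsilon).$$

The function $1-e^{-t}$ is concave and $1$-Lipschitz on $t\ge0$, so $f(A)\ge f^\star-O(\varepsilon)$.

For the linear objective take $\delta=\Theta(\varepsilon)$, and try $\Lambda=2^iv_1\max_{\mathbf e}w(\mathbf e)$ for $0\le i\le\lceil\log_2K\rceil$. Unless $\Phi^\star=0$, one of these is a positive number in $[\Phi^\star,2\Phi^\star]$. For that choice Case 1 holds, and (5) gives $\Phi(A)\ge(1-O(\varepsilon))\Phi^\star$. Rescaling $\varepsilon$ and substituting in (6) proves the first two claims.

For the last claim, make each slot its own group. Use the values $\min\{\phi(v_kw(\mathbf e)),\log(2/\varepsilon)\}$, rounded down to multiples of $\varepsilon/(2K)$, and apply Lemma 11 directly. ∎

### E. Proof of Theorem 7

**Good event.** Within a test, the outcomes at slot $k$ in the successive rounds that reach it are i.i.d. Bernoulli with mean $p(\mathbf e_k,k)=v_kw(\mathbf e_k)$. For the tests of step 3 this holds conditionally on player 1's list.

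By Hoeffding's inequality, a given estimate is formed and errs by more than $\eta$ with probability at most $2(LT)^{-4}$. A ranking with $f<1-2\varepsilon$ passes with probability at most $e^{-2n\varepsilon^2}\le(LT)^{-4}$. There are at most $2L^2$ tests, so none of these events occurs with probability $1-O(1/T)$. Some run of the planner succeeds with probability at least $1-1/T$. Assume all of this from now on.

**Commitment.** If a test of step 1 passes, the target has reward at least $1-2\varepsilon$. Otherwise put $P=\hat p(\mathbf e^\circ,k^\circ)$. The true values satisfy $p(\mathbf e,k^\circ)p(\mathbf e^\circ,k)=p(\mathbf e,k)p(\mathbf e^\circ,k^\circ)$, and every estimate is at most $P$. Hence

$$\bigl|\hat p(\mathbf e,k^\circ)\hat p(\mathbf e^\circ,k)-\hat p(\mathbf e,k)P\bigr|\le4P\eta+2\eta^2 .$$

If $P\ge\eta$, this gives $|\hat v_k\hat w(\mathbf e)-\hat p(\mathbf e,k)|\le6\eta$. If $P<\eta$, both numbers lie in $[0,\eta]$. In either case $|\hat v_k\hat w(\mathbf e)-v_kw(\mathbf e)|\le7\eta$.

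The reward is $1$-Lipschitz in each of its $K$ products. So $(\hat v,\hat w)$ gives the reward of every ranking within $7\varepsilon$, and the target is $15\varepsilon$-optimal.

**Response.** If a test of step 3 passes, the final reward is at least $1-2\varepsilon$. Otherwise player 2 knows the reward of each of its lists within $\varepsilon$. One of these lists completes the target, so the final ranking is $17\varepsilon$-optimal.

The tests take at most $2L^2n$ rounds. Thus $R_T\le17\varepsilon T+2L^2n+O(1)$, which is the first bound. Each player used only its own feedback, so the argument covers Problems A, B and C. For the stated $\varepsilon$ we have $\varepsilon^{-1/2}\log^4(1/\varepsilon)=O(\log T)$ and $\varepsilon^{-3}=O(\log^6T)$, which gives efficiency and the second bound. ∎

### F. Proof of Lemma 8

**Construction.** Choose rationals $v_0>0$ and $\xi\in(0,1/100]$ with $[v_0,(1+4\xi)v_0]\subseteq V$. Discard isolated vertices, leaving $n\le2m$ vertices, and number the edges $1,\dots,m$. For an edge $j$ and a vertex $i$, put

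$$\sigma=\frac\xi m,\qquad\alpha_j=1+3j\sigma,\qquad\beta_i=\sum_{j\ni i}\alpha_j,\qquad\kappa=\frac{v_0\xi\zeta}{36}.$$

For each vertex $i$, build an even cycle out of consecutive *pairs* of edges $(i,j,+),(i,j,-)$. There is one pair for each edge $j\ni i$ and one for $j=0$, and the signs alternate around the cycle. The two perfect matchings of the cycle are its $+$ edges and its $-$ edges.

The disjoint union of these cycles is a bipartite graph with $L=n+2m$ vertices on each side. These vertices are the two players' local items. There are $L$ pairs, and we set $K=L$. Define

$$\omega(i,j,\pm)=\alpha_j\pm\sigma\quad(j\ge1),\qquad\omega(i,0,\pm)=\tfrac12\mp\sigma\beta_i,$$

and $\omega=0$ on all other joint items. Create two slots with $u_k=\alpha_j\pm\sigma$ for each $j\ge1$, and $n$ slots with $u_k=1$. Finally set $v_k=v_0u_k$ and $w=\kappa\omega/(v_0m)$.

Then $u_k\in[1,1+4\xi]$ and $\omega(i,0,\pm)\in[0.48,0.52]$. Every product $x=v_kw(\mathbf e)=(\kappa/m)u_k\omega(\mathbf e)$ is at most $2\kappa/m$. On this range $-\log(1-x)=x+\psi(x)$ with $0\le\psi'\le4\kappa/m\le1$. Writing $\Phi=-\log(1-f)$, it follows that $\Phi\le16\kappa\le1$. Also,

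$$\max_ku_k\cdot\sum_{\text{pairs}}|\omega(i,j,+)-\omega(i,j,-)|\le1.04\,(4\xi+4.12\xi)\le9\xi. \tag{7}$$

**Canonical rankings.** A sign vector $s\in\{\pm1\}^n$ selects a perfect matching of each cycle. Let $A(s)$ be the best arrangement of these edges, which pairs larger attractions with larger termination probabilities.

The intervals $[\alpha_j-\sigma,\alpha_j+\sigma]$ are disjoint and lie above $1$. So the two edges with index $j\ge1$ occupy the two slots of $j$. The edges with index $0$ occupy the slots with $u_k=1$, and we reserve one of these slots for each $i$.

If edge $j$ joins $i$ and $i'$, its two slots contribute

$$2\alpha_j^2+\alpha_j\sigma(s_i+s_{i'})+\sigma^2|s_i-s_{i'}|$$

to $\sum_ku_k\omega(\mathbf e_k)$. The edges with index $0$ cancel the terms linear in $s$, so

$$\sum_ku_k\omega(\mathbf e_k)=\frac n2+2\sum_j\alpha_j^2+2\sigma^2\,\mathrm{cut}(s). \tag{8}$$

By (7), the products $x$ of two canonical rankings differ by at most $9\xi\kappa/m$ in total. Their $\psi$ terms therefore differ by at most $36\xi\kappa^2/m^2$. If $\mathrm{cut}(s)$ is at least $\zeta m$ short of the maximum, then

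$$\Phi^\star-\Phi(A(s))\ge\frac{2\kappa\xi^2\zeta-36\xi\kappa^2}{m^2}\ge\frac{\kappa\xi^2\zeta}{m^2}. \tag{9}$$

**Other rankings.** Every ranking $A$ determines an $s$ with $\Phi(A)\le\Phi(A(s))$. If $A$ uses only cycle edges, it is a perfect matching of the cycles, and we read off $s$.

Otherwise take $s=(+1,\dots,+1)$. The two edges of a pair share a vertex, so $A$ contains at most one edge of each pair. Replace each of its cycle edges by the $+$ edge of the same pair. Put the $+$ edges of the unused pairs in the remaining slots, of which there is at least one. This gains at least $0.48\kappa/m$ in $\Phi$, and by (7) it loses at most $18\xi\kappa/m\le0.18\kappa/m$.

Since $\Phi\le1$, a gap in $\Phi$ gives at least a third of that gap in $f$. The lemma follows from (9) with $c_V=v_0\xi^3/108$.

The same argument without $\psi$ applies to the linear objective $\sum_kv_kw(\mathbf e_k)$, whose optimum here is at most $1$. So a ranking with relative error below $c_V\zeta^2/m^2$ for that objective also yields such a cut. ∎

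### G. Proof of Theorem 9

Take $\zeta$ and $C_0$ from Lemma 12(a). Put $\Delta_m=c_V\zeta^2/m^2$ and $T_m=2^{\lceil m/\log^{C_0}m\rceil}$.

Suppose that, for all large $m$, an efficient protocol has $R_{T_m}\le\Delta_mT_m/4$ on every instance that Lemma 8 builds from $m$ edges. Simulate the players and the users on such an instance. By Markov's inequality, with probability at least $3/4$ some played ranking has gap below $\Delta_m$. Decode every played ranking and output the best cut. This takes time $\mathrm{poly}(T_m)$, which contradicts Lemma 12(a).

So for infinitely many $m$, some instance has $R_{T_m}>\Delta_mT_m/4$. Since $m=O(\log T_m\,(\log\log T_m)^{C_0})$, part 1 follows with $C=2C_0+1$.

For part 2, run the supposed scheme with $\varepsilon=\Delta_m/2$. It takes time $2^{O(m/\log^Cm)}$, which again contradicts Lemma 12(a).

For the last claim, apply Lemma 8 with $\zeta=1/m$. A gap below $c_V/m^4$ then yields a maximum cut. If $R_T=O(L^aT^{1-c})$, some $T=\mathrm{poly}(m)$ has $R_T\le c_VT/(4m^4)$. The simulation above then solves MAX-CUT in randomized polynomial time. So NP $\subseteq$ BPP, which implies NP = RP. ∎

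### H. Proof of Theorem 10

Take a set of triples as in Lemma 12(b), with $L\ge2$. Put $K=L$ and $v_k=1$. Let $w(\mathbf e)=1/L$ if the first three coordinates of $\mathbf e$ form one of the triples, and $w(\mathbf e)=0$ otherwise. The triples used by any ranking form a matching.

Suppose that a perfect matching exists. Then a ranking with at most $(1-\zeta)L$ triples has gap at least

$$(1-1/L)^{(1-\zeta)L}-(1-1/L)^L\ge\zeta/4 .$$

Suppose also that $R_T\le\zeta T/16$ at $T=L^a$ on all such instances with large $L$. By Markov's inequality, a simulation finds a matching with more than $(1-\zeta)L$ triples with probability at least $3/4$. This decides the problem of Lemma 12(b) in RP, a contradiction. Hence the theorem holds with $c=\zeta/16$. ∎
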